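# HOW MANY SHARED ENDPOINTS ARE NEEDED? MINIMAX REMAINDERS FOR SCORE SECANT METHODS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A score secant evaluates one observation at two parameter values. We determine how much $m=O(n)$ auxiliary secants can improve the asymptotically linear representation of any estimator that evaluates each of $n$ primary observations once. We assume fixed dimension, a known horizon, a strongly monotone Lipschitz mean score and bounded fourth moments. Let $q\in(0,2)$ be the secant variance exponent, and let the population Jacobian be $\nu$-Hölder, where $\nu=0$ imposes no continuity. For secants of lengths comparable to $\delta_1,\dots,\delta_m$, the minimax normalized mean squared remainder on the score scale has order
$$n^{q/2-1}+\frac1{n^\nu+J},\qquad J=\sum_{j=1}^m\frac1{n\delta_j^{2-q}+\delta_j^{-q}}.$$
A procedure that estimates no curvature matrix attains this rate. Sharing also has a first-order effect. For a scalar quantile whose density is only known to lie locally between two positive constants, and $m=o(n)$, the mean squared rank error of the sample quantile can be matched uniformly if and only if $J\to\infty$. With optimal lengths, this means $m/\sqrt n\to\infty$. When $m=O(\sqrt n)$, every procedure has strictly larger error along a subsequence at a generic fixed density, even if it sees the auxiliary observations in full.

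## 1 INTRODUCTION

A streaming estimator loses no first-order information when it has the same asymptotically linear representation as the batch estimator. Polyak-Ruppert averaging achieves this with one score evaluation per observation, provided the mean score is smooth enough near its root (Ruppert, 1988; Polyak & Juditsky, 1992). A second evaluation of the same observation supplies different information, because most of the noise cancels in the difference.

Anonymous (2027), henceforth SNWH, uses such differences to learn a Newton matrix from possibly discontinuous scores. Its analysis rests on an exponent $q$ for which a difference quotient of length $\delta$ has second moment $O(\delta^{-q})$. Lipschitz scores have $q=0$, quantile scores with a shared observation have $q=1$, and independent endpoints have $q=2$. Sharing enlarges the sufficient tuning region of that recursion, which spends at least one secant per primary update. Both couplings lead to the same limit, however. This leaves open whether sharing achieves anything that single evaluations cannot, how many observations must be shared, and how far apart the endpoints should be.

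We answer these questions over all procedures. Let $g(\theta)=\mathbb E\Psi(\theta;Z)$ have root $\theta_\star$, and measure the quality of the representation by
$$\mathcal R(\hat\theta)=n\,\mathbb E\|g(\hat\theta)+\bar\zeta_n\|^2,\qquad \bar\zeta_n=\frac1n\sum_{t=1}^n\Psi(\theta_\star;Z_t).\tag{1}$$
If $g$ is strongly monotone and differentiable at the root, then $\mathcal R\to0$ gives the usual sandwich limit. The criterion remains meaningful without a derivative. For a quantile, $g(\hat\theta)=F(\hat\theta)-\tau$ is the rank error. Under the conditions of Assumption 3.1, and with $m=O(n)$, our contributions are as follows.

1. **The value of a secant schedule.** For $0<q<2$, we find the order of the minimax remainder for every number of secants, every schedule of lengths and every $\nu\in[0,1]$. The schedule enters only through $J$. Lengths of order $n^{-1/2}$ are optimal for every $\nu$.
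2. **A threshold for first-order efficiency.** Without continuity of the Jacobian, the remainder can vanish uniformly if and only if $J\to\infty$. With optimal lengths, the condition is $m/n^{q/2}\to\infty$. For scalar quantiles, we show that falling short increases the mean squared rank error itself.
3. **An optimal procedure.** Given the horizon and the constants of the class, a primary pass steers the sum of the observed scores to $O(1)$. Secants then correct the average of the query points. The procedure stores $O(d\log n)$ numbers and needs no assumption on its trajectory.

### 1.1 Related work

**Averaging and stochastic Newton methods.** Adaptive Robbins-Monro procedures reach the efficient limit by estimating the slope at the root (Venter, 1967; Lai & Robbins, 1979). An & Huo (2026) and SNWH give conditions under which a changing preconditioner preserves the averaged limit. Xie et al. (2024) optimize the approximation error of averaging over polynomial stepsizes. Belomestny et al. (2026) prove lower bounds for inference from an SGD trajectory. Our lower bounds allow every evaluation point to be chosen adaptively.

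**Common random numbers and variance reduction.** The effect of shared randomness on finite differences is classical (L'Ecuyer & Yin, 1998; Kleinman et al., 1999). Streaming SVRG (Frostig et al., 2015), ROOT-SGD (Li et al., 2022) and VISOR (Jiang & Pananjady, 2026) use paired gradients to approach the efficient risk. They assume at least mean-square Lipschitz gradients, which is the case $q=0$. Streaming SVRG already spends most of its sample on single evaluations. Our correction borrows the control variate idea of these methods and of Johnson & Zhang (2013). We extend it to rough scores and prescribed lengths, and prove that its use of secants is optimal.

**Oracle separations and streaming quantiles.** The closest lower bound we know is that of Foster et al. (2019). Using noisy binary search (Karp & Kleinberg, 2007), they show that making a gradient small with single evaluations costs a factor logarithmic in the smoothness parameter. Full observations avoid this factor in dimension one. That separation needs a large parameter ratio and does not count shared observations. Ours holds for any two distinct curvature bounds and identifies the count.

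McGregor & Valiant (2012) approximate the median of a random-order stream in small memory, with every element seen in full. The remainder order $n^{-3/4}$ of the sample quantile goes back to Bahadur (1966) and Kiefer (1967). It corresponds to our term $n^{q/2-1}$ at $q=1$.

**Organization.** Sections 2 and 3 give the procedure and the results. All proofs are in Appendix A.

**Notation.** $\|\cdot\|$ is the Euclidean or operator norm, and $\|X\|_p=(\mathbb E\|X\|^p)^{1/p}$. Constants $c,C>0$ depend only on the fixed parameters of the problem class and may change between displays.

## 2 METHODOLOGY

Fix $r>0$, $R\ge1$ and $\Theta=\{\theta\in\mathbb R^d:\|\theta\|\le3r\}$. The primary observations $Z_1,\dots,Z_n$ and auxiliary observations $W_1,\dots,W_m$ are iid, with $0\le m\le Rn$. Lengths $\delta_1,\dots,\delta_m\in(0,r]$ are given.

A *procedure* reads each stream in order, with any interleaving. It sees $\Psi(\cdot;Z_t)$ at one point of $\Theta$. It sees $\Psi(\cdot;W_j)$ at two simultaneously chosen points of $\Theta$ whose distance lies in $[\delta_j,2\delta_j]$. The points, and the output $\hat\theta\in\Theta$, may depend on an independent seed and all earlier answers. Memory is unrestricted. Define
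$$\iota_j=(n\delta_j^{2-q}+\delta_j^{-q})^{-1},\qquad J=\sum_{j=1}^m\iota_j.\tag{2}$$
Always $\iota_j\le n^{-q/2}\le1$, and $\iota_j=n^{-q/2}/2$ when $\delta_j=n^{-1/2}$.

**Extended score.** Let $0<\ell<u$ be the curvature bounds in Assumption 3.1, and let $\Pi$ project onto the centered ball of radius $2r$. Following the normal map construction of Robinson (1992), put
$$\widetilde\Psi(x;z)=\Psi(\Pi x;z)+\lambda(x-\Pi x),\qquad \tilde g(x)=\mathbb E\widetilde\Psi(x;Z),\qquad \lambda=u^2/\ell.$$
Set $\mu=\ell/4$, $\Lambda=u+\lambda$, $\gamma=\mu/\Lambda^2$ and $\beta=(1-\mu^2/\Lambda^2)^{-1/2}>1$.

**Primary pass.** Let $n_k=\lceil\beta^k\rceil$, and let $M$ be the largest integer with $2\sum_{k<M}n_k\le n$.

1. Start at $x_0^+=0$. For $k=0,\dots,M-1$, evaluate $\widetilde\Psi(x_k^+;\cdot)$ on $n_k$ observations. Subtract $\gamma$ times their mean from $x_k^+$ to obtain $x_{k+1}^+$.
2. Evaluate $\widetilde\Psi(x_M^+;\cdot)$ on $n-2\sum_{k<M}n_k$ observations. Let $T_M$ be the sum of all extended scores so far.
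3. For $k=M-1,\dots,0$, evaluate $n_k$ observations at
$$x_k^-=x_M^+-\gamma T_{k+1}/n_k,\tag{3}$$
and add their extended scores to $T_{k+1}$ to obtain $T_k$.

The third phase uses the remaining observations to cancel the accumulated score. Feedback scaled by the remaining horizon is familiar from dynamic pricing (Jasin, 2014).

Relabel the nonempty blocks by $i$, with sizes $N_i$ and query points $x_i$. Let $\bar x=\sum_iN_ix_i/n$, and let $\bar G$ be the mean of all $n$ extended scores.

**Secant correction.** Given $x,y\in\mathbb R^d$ and a length $\delta$, join $\vartheta_0=\Pi x$ to $\vartheta_k=\Pi y$ by $k$ steps with lengths in $[\delta,2\delta]$, as follows. If $s=\|\Pi y-\Pi x\|\ge\delta$, divide the segment into $k=\lfloor s/\delta\rfloor$ equal parts. Otherwise take $k=2$ and $\vartheta_1=\Pi x-\delta e$, where $e$ is a unit vector with $\Pi y-\Pi x=se$. Draw $l$ uniformly from $\{1,\dots,k\}$ and set
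$$D_\delta(x,y;W)=k\{\Psi(\vartheta_l;W)-\Psi(\vartheta_{l-1};W)\}+\lambda\{(y-\Pi y)-(x-\Pi x)\}.\tag{4}$$
This uses one admissible secant.

Put $p_i=\sqrt{N_i}/\sum_k\sqrt{N_k}$ and $w_i=N_i/(np_i)$. Starting at $y_0=\bar x$, draw independent indices $I_j\sim p$ and update
$$y_j=y_{j-1}-\eta_j\{w_{I_j}D_{\delta_j}(x_{I_j},y_{j-1};W_j)+\bar G\},\qquad \eta_j=\frac{2\iota_j}{\mu S_j},\qquad S_j=S_{j-1}+\iota_j.\tag{5}$$
The constant $S_0$ is specified in the proof of Proposition A.4. The output is $\Pi\bar x$ if $J\le n^\nu$, and $\Pi y_m$ otherwise.

Up to the small term $\bar G$, recursion (5) solves $\tilde g(y)=\sum_iN_i\tilde g(x_i)/n$. It therefore averages the query points on the score scale. For a linear mean score, the solution is $\bar x$.

## 3 THEORETICAL RESULTS

Write $\zeta(\theta)=\Psi(\theta;Z)-g(\theta)$, with $\Psi$ jointly measurable. Fix $0\le q<2$, $0\le\nu\le1$ and $K,L>0$.

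**Assumption 3.1.** *The following conditions hold for all $\theta,\theta'\in\Theta$.*

(A1) ***Curvature bounds.*** *There is a root with $\|\theta_\star\|\le r$, and*
$$\langle g(\theta)-g(\theta'),\theta-\theta'\rangle\ge\ell\|\theta-\theta'\|^2,\qquad \|g(\theta)-g(\theta')\|\le u\|\theta-\theta'\|.$$

(A2) ***Score moments.*** *$\mathbb E\|\zeta(\theta)\|^4\le K$ and $\mathbb E\|\zeta(\theta)-\zeta(\theta')\|^2\le K\|\theta-\theta'\|^{2-q}$.*

(A3) ***Population smoothness.*** *If $\nu>0$, then $g$ is differentiable and $\|Dg(\theta)-Dg(\theta')\|\le L\|\theta-\theta'\|^\nu$. Nothing further is required if $\nu=0$.*

Let $\mathcal P_{q,\nu}$ be the class of these problems.

For scalar quantiles, take $\Psi(\theta;Y)=\mathbf 1(Y\le\theta)-\tau$ and suppose $4ur<\min(\tau,1-\tau)$. Let $\mathcal Q_\nu$ consist of the densities $f$ with $\tau$-quantile in $[-r,r]$ and $\ell\le f\le u$ almost everywhere on $\Theta$, subject to (A3). Then $\mathcal Q_\nu\subset\mathcal P_{1,\nu}$ with $K=\max(1,u)$.

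**Theorem 3.2 (Minimax remainder).** *There are constants $c,C,n_0$ such that, for all $n\ge n_0$, $0\le m\le Rn$ and $\delta_1,\dots,\delta_m\in(0,r]$,*
$$c\Big\{n^{q/2-1}+\frac1{n^\nu+J}\Big\}\le\inf_{\hat\theta}\sup_{\mathcal P_{q,\nu}}\mathcal R(\hat\theta)\le C\Big\{n^{q/2-1}+\frac1{n^\nu+J}+\frac{\log^2n}n\Big\}.\tag{6}$$
*The procedure of Section 2 attains the upper bound. Moreover:*

*(i) The same bounds hold over $\mathcal Q_\nu$, with $q=1$.*

*(ii) If the procedure may choose the lengths freely and adaptively, the bounds hold with $J=mn^{-q/2}$.*

*(iii) If every auxiliary observation is revealed in full, the bounds over $\mathcal Q_\nu$ hold with $J=m/\sqrt n$.*

For $q>0$, the logarithmic term is absorbed and the bounds match. For every $q\in[0,2)$ and $\nu=0$, the minimax remainder tends to zero exactly when $J\to\infty$. Thus any diverging number of secants suffices for Lipschitz scores, whereas quantile scores need more than order $\sqrt n$.

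The obstruction is one of timing. Single evaluations reveal the average noise only in combination with the average of $g$ over the query points. Most of these points are chosen while the final estimate is still uncertain at scale $n^{-1/2}$. A bump in $g$ of width $n^{-1/2}$ and height $\epsilon n^{-1/2}$ therefore changes the required output. It cannot be reliably detected when $\epsilon^2(1+J)\le1$. A longer secant adds noise without seeing more of the bump, and a shorter one sees only part of it. These two losses are the two terms in (2).

**First-order risk.** A nonvanishing remainder need not by itself increase the risk. The next result shows that here it does. Put $\sigma_\tau^2=\tau(1-\tau)$ and
$$\mathcal V_n(f)=n\,\mathbb E_f\{F(\hat\theta)-\tau\}^2.$$
For the sample quantile, $F(\hat\theta)$ has a beta distribution, so $\mathcal V_n\to\sigma_\tau^2$ uniformly in $f$.

**Theorem 3.3 (Rank error).** *Consider $\mathcal Q_0$ with $m=o(n)$, and write $J_n$ for (2) at horizon $n$, with $q=1$.*

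*(i) As $n\to\infty$,*
$$\sigma_\tau^2+\frac c{1+J_n}-o(1)\le\inf_{\hat\theta}\sup_{f\in\mathcal Q_0}\mathcal V_n(f)\le\sigma_\tau^2+\frac C{\sqrt{1+J_n}}+o(1).$$
*Hence the minimax risk tends to $\sigma_\tau^2$ if and only if $J_n\to\infty$.*

*(ii) Suppose $\bar J=\sup_nJ_n<\infty$. For every sequence of procedures, there is a dense $G_\delta$ subset of $\mathcal Q_0$, in the $L^1$ metric, on which*
$$\limsup_n\mathcal V_n(f)\ge\sigma_\tau^2+\frac c{1+\bar J}.$$

*Both parts hold with $J_n=m/\sqrt n$ when the lengths are free or the auxiliary observations are revealed in full.*

The loss is strictly positive however close $u$ is to $\ell$. Above the threshold, estimation and scalar inference need no continuity of the density.

**Corollary 3.4 (Quantile regression and intervals).** *Suppose $J_n\to\infty$ with $q=1$. For example, take $\delta_j=n^{-1/2}$ and $m/\sqrt n\to\infty$.*

*(i) Let $\Psi(\theta;X,Y)=X\{\mathbf 1(Y\le X^{\mathsf T}\theta)-\tau\}$ have a root with $\|\theta_\star\|\le r$. Assume $\mathbb E\|X\|^4<\infty$, a bounded conditional density, and $\mathbb E\{f_{Y|X}(X^{\mathsf T}\theta\mid X)XX^{\mathsf T}\}\succeq\ell\mathrm I_d$ on $\Theta$. Then the problem lies in $\mathcal P_{1,0}$ for suitable $u,K$. With these constants, the procedure satisfies*
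$$\sqrt n\,g(\hat\theta)\Longrightarrow N(0,\mathrm S_\tau),\qquad \mathrm S_\tau=\operatorname{Var}\Psi(\theta_\star;X,Y).$$

*(ii) In $\mathcal Q_0$, fix $z>0$ and split the auxiliary observations into two groups, each contributing at least $(J_n-1)/2$ to (2). Run (5) on the first with $\bar G+z\sigma_\tau/\sqrt n$ in place of $\bar G$, and on the second with $\bar G-z\sigma_\tau/\sqrt n$. Call the outputs $y^{\rm lo}$ and $y^{\rm up}$. Uniformly over $\mathcal Q_0$,*
$$\mathbb P(y^{\rm lo}\le\theta_\star\le y^{\rm up})\to\mathbb P\{|N(0,1)|\le z\}.$$

**Remark 3.5 (Scope).** For a fixed problem in $\mathcal P_{q,0}$ whose mean score is differentiable at the root, $\mathcal R(\Pi\bar x)\to0$ without any secants. The first-order need for sharing concerns uniform guarantees and fixed problems that lack this derivative. Also, when $\nu=0$, the first phase of the primary pass can be stopped at any $n$ and followed by (5), with the same bound. In that case only the correction needs to know the horizon.

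**Relation to existing methods.** In the proof of the quantile theorem of SNWH, the squared bounds on the boundary and linearization errors have orders $n^{\alpha-1}$ and $n^{1-\alpha(1+\nu)}$, for stepsizes $t^{-\alpha}$. The best balance is $n^{-\nu/(2+\nu)}$, as in Xie et al. (2024). With a known horizon, Theorem 3.2 improves this to the optimal order $n^{-\min(\nu,1/2)}$ using no secants. Secants improve the order further exactly when $\nu<1/2$ and $J/n^\nu\to\infty$.

A fixed auxiliary batch with lengths of order $t^{-\kappa}$, $0<\kappa\le1/2$, has $J\asymp n^\kappa$ for quantile scores. For criterion (1), its order $n$ secants are therefore worth order $n^{1/2+\kappa}$ secants of optimal length.

## 4 CONCLUDING REMARKS

The exponent $q$ determines the cost of a uniform linear representation over all procedures. Under curvature bounds alone, that cost is any number of shared observations that is large compared with $n^{q/2}$. For quantile scores, sharing changes the first-order minimax risk when $\nu=0$, can improve the remainder when $0<\nu<1/2$, and leaves its order unchanged when $\nu\ge1/2$.

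The results are theoretical and fixed-dimensional, and the constants have not been optimized. We have not determined the exact excess risk at the critical scale $m\asymp\sqrt n$, and a logarithmic gap remains in (6) when $q=0$.

## REFERENCES

S. An and X. Huo. When does dynamic preconditioning preserve the Polyak-Ruppert CLT? A stabilization threshold. arXiv:2604.23498, 2026.

Anonymous. Stochastic Newton without Hessians: Estimation and inference. Submission to ICLR, 2027.

P. Assouad. Deux remarques sur l'estimation. *C. R. Acad. Sci. Paris*, 296, 1983.

R. R. Bahadur. A note on quantiles in large samples. *Ann. Math. Statist.*, 37, 1966.

D. Belomestny, A. Naumov, and S. Samsonov. Lower bounds on inference complexity for Polyak-Ruppert averaged stochastic gradient descent. arXiv:2611.01155, 2026.

D. J. Foster, A. Sekhari, O. Shamir, N. Srebro, K. Sridharan, and B. Woodworth. The complexity of making the gradient small in stochastic convex optimization. *COLT*, 2019.

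R. Frostig, R. Ge, S. M. Kakade, and A. Sidford. Competing with the empirical risk minimizer in a single pass. *COLT*, 2015.

R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: A Bayesian Cramér-Rao bound. *Bernoulli*, 1, 1995.

S. Jasin. Reoptimization and self-adjusting price control for network revenue management. *Operations Research*, 62, 2014.

L. Jiang and A. Pananjady. Instance-optimal stochastic convex optimization: Can we improve upon sample-average and robust stochastic approximation? arXiv:2603.25657, 2026.

R. Johnson and T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. *NeurIPS*, 2013.

R. M. Karp and R. Kleinberg. Noisy binary search and its applications. *SODA*, 2007.

J. Kiefer. On Bahadur's representation of sample quantiles. *Ann. Math. Statist.*, 38, 1967.

N. L. Kleinman, J. C. Spall, and D. Q. Naiman. Simulation-based optimization with stochastic approximation using common random numbers. *Management Science*, 45, 1999.

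T. L. Lai and H. Robbins. Adaptive design and stochastic approximation. *Ann. Statist.*, 7, 1979.

P. L'Ecuyer and G. Yin. Budget-dependent convergence rate of stochastic approximation. *SIAM J. Optim.*, 8, 1998.

C. J. Li, W. Mou, M. J. Wainwright, and M. I. Jordan. ROOT-SGD: Sharp nonasymptotics and asymptotic efficiency in a single algorithm. *COLT*, 2022.

A. McGregor and P. Valiant. The shifting sands algorithm. *SODA*, 2012.

B. T. Polyak and A. B. Juditsky. Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.*, 30, 1992.

S. M. Robinson. Normal maps induced by linear transformations. *Math. Oper. Res.*, 17, 1992.

D. Ruppert. Efficient estimations from a slowly convergent Robbins-Monro process. Technical Report 781, Cornell University, 1988.

J. H. Venter. An extension of the Robbins-Monro procedure. *Ann. Math. Statist.*, 38, 1967.

C. Xie, K. Jin, J. Liang, and Z. Zhang. Asymptotic time-uniform inference for parameters in averaged stochastic approximation. arXiv:2410.15057, 2024.

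## A PROOFS

### A.1 Upper bounds

Write $\omega_n=n^{q/2-1}+n^{-1}\log^2n$. We repeatedly use that a sum of $N$ iid centered vectors with fourth moment at most $K$ has fourth moment at most $3KN^2$.

**Lemma A.1 (Extension).** *The map $\tilde g$ is a $\mu$-strongly monotone, $\Lambda$-Lipschitz bijection of $\mathbb R^d$ with root $\theta_\star$. The map $\Gamma(x)=x-\gamma\tilde g(x)$ is a $\beta^{-1}$-contraction. For every random vector $\hat x$,*
$$\mathcal R(\Pi\hat x)\le Cn\,\mathbb E\|\tilde g(\hat x)+\bar\zeta_n\|^2+C/n.\tag{7}$$

*Proof.* Put $p=\Pi x-\Pi y$ and $p'=x-y-p$. The projection inequality gives $\langle p,p'\rangle\ge0$, so both vectors have norm at most $\|x-y\|$. This proves the Lipschitz bound. Moreover,
$$\langle\tilde g(x)-\tilde g(y),x-y\rangle\ge\ell\|p\|^2-u\|p\|\|p'\|+\lambda\|p'\|^2\ge\tfrac\ell2(\|p\|^2+\|p'\|^2)\ge\mu\|x-y\|^2.$$
The squared Lipschitz constant of $\Gamma$ is therefore at most $1-2\gamma\mu+\gamma^2\Lambda^2=\beta^{-2}$. For each $v$, the fixed point of $\Gamma+\gamma v$ is the unique solution of $\tilde g(x)=v$.

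For (7), write $g(\Pi\hat x)=\tilde g(\hat x)-\lambda(\hat x-\Pi\hat x)$. Since $\|\hat x-\theta_\star\|\le\|\tilde g(\hat x)\|/\mu$ and $(s-r)_+\le s^2/r$,
$$\|\hat x-\Pi\hat x\|\le(\|\hat x-\theta_\star\|-r)_+\le\frac{\|\tilde g(\hat x)+\bar\zeta_n\|}\mu+\frac{\|\bar\zeta_n\|^2}{\mu^2r}.$$
Finally, $\mathbb E\|\bar\zeta_n\|^4\le3K/n^2$. □

**Lemma A.2 (Primary pass).** *There are at most $C\log n$ blocks, and*
$$\|x_i-\theta_\star\|_4\le CN_i^{-1/2},\qquad \sum_iN_i^s\le C_sn^s\quad(s>0).\tag{8}$$
*These statements also hold for the first phase alone, stopped after $n$ observations. For the complete pass, $\|\bar G\|_4\le C/n$.*

*Proof.* The block count and the second bound in (8) follow from the geometric block sizes. Here $\beta^{M-1}\le n$, and the middle block has fewer than $2n_M$ observations.

In the first phase, Minkowski's inequality gives
$$\|x_{k+1}^+-\theta_\star\|_4\le\beta^{-1}\|x_k^+-\theta_\star\|_4+C\beta^{-k/2}.$$
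Multiplying by $\beta^{(k+1)/2}$ gives a recursion with factor $\beta^{-1/2}<1$. Hence $\|x_k^+-\theta_\star\|_4\le C\beta^{-k/2}$. Summing block means and block noises yields $\|T_M\|_4\le C\beta^{M/2}$.

In the third phase, (3) gives the identity
$$T_{k+1}+n_k\tilde g(x_k^-)=\frac{n_k}\gamma\{\Gamma(x_M^+)-\Gamma(x_k^-)\}+n_k\tilde g(x_M^+).$$
The first term on the right has norm at most $\beta^{-1}\|T_{k+1}\|$. The second has $L^4$ norm at most $C\beta^{k-M/2}\le C\beta^{k/2}$. Adding the noise of the block gives
$$\|T_k\|_4\le\beta^{-1}\|T_{k+1}\|_4+C\beta^{k/2}.$$
Dividing by $\beta^{k/2}$ again gives a recursion with factor $\beta^{-1/2}$. Thus $\|T_k\|_4\le C\beta^{k/2}$ for all $k$. By (3), $\|x_k^--\theta_\star\|_4\le C\beta^{-k/2}$, which completes (8). The last claim follows from $\bar G=T_0/n$. □

Put $\bar g=\sum_iN_i\tilde g(x_i)/n$ and $\tilde\zeta=\bar G-\bar g$. Both $\tilde\zeta$ and $\tilde\zeta-\bar\zeta_n$ are averages of martingale differences. By (A2), (8) and nonexpansiveness of $\Pi$,
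$$n\,\mathbb E\|\tilde\zeta-\bar\zeta_n\|^2\le\frac Cn\sum_iN_i^{q/2}\le C\omega_n.\tag{9}$$
Using (8) with $s=1/2$ also gives
$$\|\tilde\zeta\|_2+\|\bar G\|_2+\|\bar x-\theta_\star\|_2\le Cn^{-1/2}.\tag{10}$$
Neither bound requires the third phase.

**Proposition A.3 (No secants).** *For the complete pass, $\mathcal R(\Pi\bar x)\le C(\omega_n+n^{-\nu})$.*

*Proof.* Take $\mathrm A=Dg(\theta_\star)$ if $\nu>0$, and $\mathrm A=0$ otherwise. Then
$$\|\tilde g(x)-\mathrm A(x-\theta_\star)\|\le C\|x-\theta_\star\|^{1+\nu}\qquad(x\in\mathbb R^d).\tag{11}$$
For $\nu>0$ and $\|x-\theta_\star\|\le r$, this follows from (A3). In all other cases it follows from the Lipschitz bound.

The linear terms cancel in $\tilde g(\bar x)-\bar g$. Jensen's inequality, (8) and $2+2\nu\le4$ give
$$\|\tilde g(\bar x)-\bar g\|_2\le\frac Cn\sum_iN_i\|x_i-\theta_\star\|_4^{1+\nu}\le\frac Cn\sum_iN_i^{(1-\nu)/2}.$$
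The right side is $O(n^{-(1+\nu)/2})$ for $\nu<1$ and $O(n^{-1}\log n)$ for $\nu=1$. Now write
$$\tilde g(\bar x)+\bar\zeta_n=\{\tilde g(\bar x)-\bar g\}+\bar G-(\tilde\zeta-\bar\zeta_n),$$
and apply Lemma A.2, (9) and (7). □

**Proposition A.4 (Correction).** *Run (5) with $\bar G+v$ in place of $\bar G$, where $v$ is deterministic and $\sqrt n\|v\|$ is bounded by a fixed constant. For a sufficiently large constant $S_0$,*
$$n\,\mathbb E\|\tilde g(y_m)+\bar\zeta_n+v\|^2\le C\{\omega_n+(1+J)^{-1}\}.$$
*This holds after the complete pass or after the stopped first phase.*

*Proof.* Telescoping in (4) gives $\mathbb ED_\delta(x,y;W)=\tilde g(y)-\tilde g(x)$. A score difference over a step of length at most $2\delta$ has second moment at most $C\delta^{2-q}$. Since $k\le2+\|x-y\|/\delta$,
$$\mathbb E\|D_{\delta_j}(x,y;W)\|^2\le C(\delta_j^{2-q}+\delta_j^{-q}\|x-y\|^2)\le C\iota_j^{-1}(n^{-1}+\|x-y\|^2).\tag{12}$$

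Let $y^\circ=\tilde g^{-1}(-\tilde\zeta-v)$, which is determined by the primary pass. Put $E_j=\mathbb E\|y_j-y^\circ\|^2$. By (8) and (10), $E_0\le C/n$ and $\mathbb E\|x_i-y^\circ\|^2\le C/N_i$.

Let $H_j$ be the update direction in (5), including $v$. Its conditional mean given the past is
$$\tilde g(y_{j-1})-\bar g+\bar G+v=\tilde g(y_{j-1})-\tilde g(y^\circ).$$
By (8), $p_iw_i^2\le C(N_i/n)^{3/2}$. Therefore (10), (12) and $\iota_j\le1$ give
$$\mathbb E\|H_j\|^2\le\frac Cn+\frac C{\iota_j}\sum_i\Big(\frac{N_i}n\Big)^{3/2}\Big(E_{j-1}+\frac1{N_i}\Big)\le\frac{C_1}{\iota_j}\Big(E_{j-1}+\frac1n\Big),$$
where $C_1$ does not depend on $S_0$.

Strong monotonicity gives $E_j\le(1-2\mu\eta_j)E_{j-1}+\eta_j^2\mathbb E\|H_j\|^2$. Choose $S_0=\max(2,2C_1/\mu^2)$. Then $C_1\eta_j^2/\iota_j\le\mu\eta_j\le1$, so
$$E_j\le\Big(1-\frac{2\iota_j}{S_j}\Big)E_{j-1}+\frac{4C_1}{\mu^2n}\frac{\iota_j}{S_j^2}.$$
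Because $(1-2\iota_j/S_j)/S_{j-1}\le1/S_j-\iota_j/S_j^2$, induction yields
$$E_j\le S_j^{-1}\max\{S_0E_0,\,4C_1/(\mu^2n)\}.$$
Hence $nE_m\le C/(1+J)$. Since $\|\tilde g(y_m)+\tilde\zeta+v\|\le\Lambda\|y_m-y^\circ\|$, the claim follows from (9). □

Propositions A.3 and A.4, with $v=0$ and (7), prove every upper bound in Theorem 3.2. For parts (ii) and (iii), take $\delta_j=n^{-1/2}$.

### A.2 Lower bounds for the remainder

Let $a=(\ell+u)/2$. Fix a smooth function $\phi:\mathbb R\to[0,1]$ supported in $[1,4]$ and equal to one on $[2,3]$. Define the bump
$$h(x)=\epsilon n^{-1/2}\phi\{\sqrt n(x-\theta_\circ)\}.\tag{13}$$
We use two kinds of pairs of problems $(P_0,P_1)$.

**Gaussian pair.** Let $\xi$ be a continuous centered Gaussian field with covariance $\sigma^2\rho(\|\theta-\theta'\|)$, where $\rho(s)=\exp(-s^{2-q})$. This is a valid covariance because $\rho(\|\cdot\|)$ is the characteristic function of an isotropic stable law. Let $\xi_0\sim N(0,\sigma^2)$ be independent of $\xi$, and take $\theta_\circ=0$. Under $P_i$, $i=0,1$, the score is
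$$\Psi(\theta;Z)=a\theta+\{i\,h(\theta^{(1)})+\xi_0+\xi(\theta)\}e_1,$$
where $\theta^{(1)}$ is the first coordinate and $e_1$ is the first basis vector. Both roots are zero. Condition (A2) holds once $\max(12\sigma^4,2\sigma^2)\le K$.

Below we use only the first coordinates of scores and outputs, and drop the superscript. This can only decrease (1).

**Quantile pair.** Take densities $f_0$ and $f_1=f_0+h'$, both in $\mathcal Q_0$, with
$$0\le\sqrt n(\theta_\circ-\theta_\star)\le5+1/\ell,\tag{14}$$
where $\theta_\star$ is the quantile of $f_0$. The bump lies to the right of $\theta_\star$, so the two roots coincide.

In both cases $g_1=g_0+h$. We may assume that the procedure uses all its evaluations. Its transcript $\mathcal T$ consists of the seed and all answers. Let $\mathcal L$ be the density of the law of $\mathcal T$ under $P_0$ with respect to its law under $P_1$.

**Lemma A.5 (Information).** *For either pair, $\mathbb E_1\mathcal L^2\le\exp\{C\epsilon^2(1+J)\}$. This also holds with the values of $J$ in Theorem 3.2(ii) and (iii).*

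*Proof.* We have $|h|\le\epsilon n^{-1/2}$. Between points at distance $s$, the bump changes by at most $C\epsilon\min(n^{-1/2},s)$.

We first bound the conditional second moment of each likelihood ratio factor. For a single evaluation the bound is $\exp(C\epsilon^2/n)$. For a pair at distance $s>0$ it is
$$\exp\big[C\epsilon^2\{n^{-1}+s^{q-2}\min(n^{-1},s^2)\}\big].\tag{15}$$

In the Gaussian model, the sum and difference of the two answers are independent. Their variances are at least $4\sigma^2$ and $cs^{2-q}$. A Gaussian mean shift has likelihood ratio second moment $\exp(\text{shift}^2/\text{variance})$, which proves both bounds.

In the quantile model, a pair reveals which of three cells contains the observation. The middle cell has probability at least $\ell s$. The outer cells have probabilities at least $\min(\tau,1-\tau)-4ur>0$. The second moment equals $1+\sum(p_0-p_1)^2/p_1$, summed over cells, which proves (15). A single evaluation has only the two outer cells. Revealing the observation in full gives $1+\int(h')^2/f_1\le1+C\epsilon^2n^{-1/2}$.

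The quantity $s^{q-2}\min(n^{-1},s^2)$ is at most $C\iota_j$ for $s\in[\delta_j,2\delta_j]$, and at most $n^{-q/2}$ for every $s$. Thus each observation has a deterministic bound, valid for every admissible query. The squared likelihood ratio, divided by the product of the bounds used so far, is a supermartingale under $P_1$. Each observation is used once and $m\le Rn$, so the claim follows. □

**Lemma A.6 (Two problems).** *Suppose $\epsilon^2(1+J)\le1$, and let $\mathcal R_i$ be the value of (1) under $P_i$. For either pair, every procedure and $n\ge n_0$,*
$$\mathcal R_0+\mathcal R_1\ge c\epsilon^2.$$
*The constants do not depend on the choice of quantile pair.*

*Proof.* **Step 1: conditioning on the transcript.** Let $\theta_t$ be the point at which $Z_t$ is evaluated, and let $A_t$ be the answer. Define
$$m_i(\theta,A)=\mathbb E_i\{\Psi(\theta_\star;Z)\mid\Psi(\theta;Z)=A\}.$$
Condition on the seed and all observations other than $Z_t$. Then $\theta_t$ is fixed, and the transcript depends on $Z_t$ only through $A_t$. The tower property gives $\mathbb E_i\{\Psi(\theta_\star;Z_t)\mid\mathcal T\}=m_i(\theta_t,A_t)$. By Jensen's inequality, the transcript statistics
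$$\Delta_i=\sqrt n\Big\{g_i(\hat\theta)+\frac1n\sum_{t=1}^nm_i(\theta_t,A_t)\Big\}$$
satisfy $\mathbb E_i\Delta_i^2\le\mathcal R_i$. Cauchy-Schwarz and Lemma A.5 yield
$$\mathbb E_0|\Delta_1-\Delta_0|\le\mathbb E_0|\Delta_0|+\mathbb E_1(\mathcal L|\Delta_1|)\le\mathcal R_0^{1/2}+C\mathcal R_1^{1/2}.\tag{16}$$

**Step 2: the difference of the statistics.** In the Gaussian model,
$$m_i(\theta,A)=\tfrac12\{1+\rho(\|\theta\|)\}\{A-g_i(\theta)\}.$$
In the quantile model, $m_0=m_1$ for $\theta\le\theta_\star$. For $\theta>\theta_\star$,
$$m_i(\theta,A)=\frac{\tau\,\mathbf 1(A=1-\tau)}{F_i(\theta)}-\tau,\qquad F_1=F_0+h,\quad F_0(\theta)\ge\tau.$$
In both cases $(m_1-m_0)(\theta_t,A_t)=-\epsilon n^{-1/2}\chi_t$ with $0\le\chi_t\le B$. Here $B=1$ in the Gaussian model and $B=1/\tau$ in the quantile model. Hence
$$\Delta_1-\Delta_0=\epsilon\Big[\phi\{\sqrt n(\hat\theta-\theta_\circ)\}-\frac1n\sum_{t=1}^n\chi_t\Big].\tag{17}$$

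**Step 3: an interval fixed before the last observations.** Put $n'=\lfloor n/(4B)\rfloor$. Let $\mathcal G$ be generated by the seed, all auxiliary observations and $Z_1,\dots,Z_{n-n'}$. The variable $\Phi=n^{-1}\sum_{t\le n-n'}\chi_t$ is $\mathcal G$-measurable. The full average in (17) lies in $[\Phi,\Phi+1/4]$. Define
$$\mathcal I=\begin{cases}\theta_\circ+n^{-1/2}[2,3],&\Phi\le3/8,\\ \theta_\star+n^{-1/2}[-1,0],&\Phi>3/8.\end{cases}$$
If $\hat\theta\in\mathcal I$, the first term in brackets in (17) is one in the first case and zero in the second. In both cases $|\Delta_1-\Delta_0|\ge3\epsilon/8$.

**Step 4: an accurate output enters this interval.** Work under $P_0$. By (A1) and (14), $\sqrt n\,g_0(\mathcal I)$ is an interval of length at least $\ell$. Its midpoint $z$ is $\mathcal G$-measurable and bounded by a constant.

Split $U=-\sqrt n\,\bar\zeta_n$ as $U'+U''$, where $U''$ contains the last $n'$ terms. The variable $U'$ is $\mathcal G$-measurable, and $\mathbb P_0(|U'|\le C)\ge1/2$ by Chebyshev's inequality. The variable $U''$ is independent of $\mathcal G$. It is Gaussian, or a rescaled centered binomial whose law does not depend on $f_0$. Its distribution function converges uniformly to that of a nondegenerate normal law. Consequently
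$$\mathbb P_0(|U-z|\le\ell/4)\ge p$$
for a constant $p>0$ and all $n\ge n_0$.

If also $|\sqrt n\,g_0(\hat\theta)-U|\le\ell/4$, strict monotonicity gives $\hat\theta\in\mathcal I$. Markov's inequality and (16) now give
$$\frac{3\epsilon}8\Big(p-\frac{16\mathcal R_0}{\ell^2}\Big)\le\mathcal R_0^{1/2}+C\mathcal R_1^{1/2}.$$
Either $\mathcal R_0\ge p\ell^2/32$, or the left side is at least $3p\epsilon/16$. Since $\epsilon\le1$, both cases prove the claim. □

*Proof of the lower bounds in Theorem 3.2.* Let $f_*$ equal $a$ on $\Theta$. Spread the remaining masses $\tau-3ar$ and $1-\tau-3ar$ uniformly on the adjacent unit intervals to the left and right. Its quantile is zero.

Use the Gaussian pair for $\mathcal P_{q,\nu}$. For $\mathcal Q_\nu$, use the quantile pair with $f_0=f_*$ and $\theta_\circ=0$. Take $\epsilon=c_0(n^\nu+J)^{-1/2}$. Then $\|h'\|_\infty\le C\epsilon$, and the $\nu$-Hölder constant of $h'$ is at most $C\epsilon n^{\nu/2}\le Cc_0$. For small $c_0\le1$, both problems belong to the class and $\epsilon^2(1+J)\le1$. Lemma A.6 gives the lower bound $c/(n^\nu+J)$.

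For the term $n^{q/2-1}$, keep $P_0$ and use a different alternative. In the Gaussian model, omit the bump and give $\xi_0$ mean $-a/\sqrt n$. In the quantile model, move mass $a/\sqrt n$ uniformly from the left outer interval to the right one. The score function is now common to both problems, $g_1=g_0-a/\sqrt n$, and the roots are $\theta_{\star,0}=0$ and $\theta_{\star,1}=n^{-1/2}e_1$.

The likelihood ratio of all $n+m$ complete observations has second moment at most $\exp\{C(n+m)/n\}\le C$. Thus (16) holds for the complete-data statistics
$$\Delta_i=\sqrt n\Big\{g_i(\hat\theta)+\frac1n\sum_t\Psi(\theta_{\star,i};Z_t)\Big\}.$$
Their difference does not involve the output:
$$\Delta_1-\Delta_0=n^{-1/2}\sum_t\{\Psi(\theta_{\star,1};Z_t)-\Psi(0;Z_t)-an^{-1/2}\}.$$
Under $P_0$, it is centered with variance of order $n^{q/2-1}$. It is either Gaussian or a rescaled centered $\mathrm{Bin}(n,a/\sqrt n)$ variable, so its kurtosis is bounded. The inequality $\mathbb E|X|\ge(\mathbb EX^2)^{3/2}/(\mathbb EX^4)^{1/2}$ and (16) give $\max_i\mathcal R_i\ge cn^{q/2-1}$. Combining the two lower bounds proves (6) and its variants. □

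### A.3 Rank error

Call $f_0\in\mathcal Q_0$ *flat* if it has three properties: its quantile lies in $(-r,r)$, it equals $a$ near that quantile, and its essential range on $\Theta$ lies in a compact subinterval of $(\ell,u)$. The density $f_*$ is flat.

The next proof combines the hypercube argument of Assouad (1983) with the integration by parts behind the van Trees inequality (Gill & Levit, 1995).

**Lemma A.7 (Local risk bound).** *Let $f_0$ be flat and $m=o(n)$. For all large $n$ and every procedure, some $f\in\mathcal Q_0$ with $\|f-f_0\|_{L^1}\le Cn^{-1/3}$ satisfies*
$$\mathcal V_n(f)\ge\sigma_\tau^2+c/(1+J_n)-o(1).$$
*The constant $c$ does not depend on $f_0$, and the $o(1)$ term does not depend on the procedure.*

*Proof.* **Step 1: a prior.** Center coordinates at the quantile of $f_0$. Put $b=n^{-1/3}$ and $\epsilon=c_0(1+J_n)^{-1/2}$, with $c_0$ as above. Let $h_k$ be the bump (13) with $\theta_\circ=5k/\sqrt n$, for the integers $k$ with $n^{-1/2}[5k,5k+5]\subset[-b,b]$. For $|s|\le b/2$ and $\varepsilon_k\in\{0,1\}$, define
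$$\psi(y)=\frac{\mathbf 1(y>b)}{1-\tau-ab}-\frac{\mathbf 1(y<-b)}{\tau-ab},\qquad f_{s,\varepsilon}=(1+as\psi)f_0+\sum_k\varepsilon_kh_k'.$$
For large $n$, these are densities in $\mathcal Q_0$ within $L^1$ distance $Cb$ of $f_0$. On $[-b,b]$, their mean scores are
$$g_{s,\varepsilon}(x)=a(x-s)+\sum_k\varepsilon_kh_k(x).\tag{18}$$
In particular, the root lies in $[s-1/(a\sqrt n),s]$. Clipping the output to $[-b,b]$ cannot increase $\mathcal V_n(f_{s,\varepsilon})$, so we assume that it is clipped.

Let the $\varepsilon_k$ be independent fair bits. Independently, let $s$ have density $\varpi(s)=(2/b)\cos^2(\pi s/b)$ on $[-b/2,b/2]$. Write $\overline{\mathcal R}$ and $\overline{\mathcal V}$ for the prior averages of the two risks.

**Step 2: the average remainder.** Given $s$, take $k=\lceil s\sqrt n/5\rceil$ and fix all bits except $\varepsilon_k$. The two resulting densities form a quantile pair satisfying (14). Lemma A.6 gives
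$$\overline{\mathcal R}\ge c/(1+J_n).\tag{19}$$

**Step 3: from remainder to risk.** The derivative in $s$ of the log density of all $n+m$ observations is
$$\Xi=\sum_Y\frac{a\psi(Y)}{1+as\psi(Y)},$$
because the bumps are supported where $\psi=0$. For fixed data and seed, $\hat\theta$ does not depend on $s$, and (18) gives $\partial_sg_{s,\varepsilon}(\hat\theta)=-a$. Since $\varpi$ vanishes at its endpoints, integration by parts yields
$$\mathbb E\big[g_{s,\varepsilon}(\hat\theta)\{\Xi+\varpi'(s)/\varpi(s)\}\big]=a.\tag{20}$$

Given $(s,\varepsilon)$, consider
$$\frac{\psi(Y)}{1+as\psi(Y)}+\frac{\mathbf 1(Y\le\theta_\star)-\tau}{\sigma_\tau^2}.$$
This variable has mean zero. It is $O(b)$ when $|Y|>b$, and it is bounded on the complementary event, which has probability $O(b)$. Its second moment is therefore $O(b)$.

The auxiliary terms of $\Xi$ have total variance $O(m)$, and $\mathbb E(\varpi'/\varpi)^2=O(b^{-2})$. Hence
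$$\Xi+\varpi'/\varpi=-\frac{an}{\sigma_\tau^2}\bar\zeta_n+\mathcal E,\qquad \mathbb E\mathcal E^2\le C(nb+m+b^{-2})=o(n).$$
By (20) and Cauchy-Schwarz,
$$n\,\mathbb E\{g_{s,\varepsilon}(\hat\theta)\bar\zeta_n\}=-\sigma_\tau^2+o(1)\,\overline{\mathcal V}^{1/2}.$$
Expanding the square in (1), with $n\mathbb E\bar\zeta_n^2=\sigma_\tau^2$, gives
$$\overline{\mathcal R}=\overline{\mathcal V}-\sigma_\tau^2+o(1)\,\overline{\mathcal V}^{1/2}.$$
If $\overline{\mathcal V}\ge\sigma_\tau^2+1$, the desired bound on $\overline{\mathcal V}$ is immediate. Otherwise it follows from (19). Some density in the family has risk at least $\overline{\mathcal V}$. □

*Proof of Theorem 3.3.* Lemma A.7 with $f_0=f_*$ gives the lower bound in (i). The upper bound follows from Theorem 3.2 and $\mathcal V_n^{1/2}\le\sigma_\tau+\mathcal R^{1/2}$.

For (ii), note that $\mathcal Q_0$ is closed in $L^1$ and hence complete. For each $n$ and each procedure,
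$$|\mathcal V_n(f)-\mathcal V_n(\tilde f)|\le n(n+m+2)\|f-\tilde f\|_{L^1},$$
so $\mathcal V_n$ is continuous.

Flat densities are dense in $\mathcal Q_0$. To see this, first mix a given density with a small proportion of $f_*$. This moves its quantile and its range strictly inside the constraints. Next set it equal to $a$ on a short interval around its quantile. Rescale the two remaining parts so that the masses on either side of the quantile are again $\tau$ and $1-\tau$. The rescaling factors tend to one as the interval shrinks.

With $c$ from Lemma A.7, each set
$$\bigcup_{n\ge N}\Big\{f:\mathcal V_n(f)>\sigma_\tau^2+\frac c{2(1+\bar J)}\Big\}$$
is therefore open and dense. By Baire's theorem, the intersection over $N$ is a dense $G_\delta$ set. This proves (ii) after renaming $c$. The variants follow because Lemmas A.5 and A.6 cover them. □

### A.4 Quantile regression, intervals and scope

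*Proof of Corollary 3.4.* For (i), let $\bar f$ bound the conditional density, and put $\mathrm H(\theta)=\mathbb E\{f_{Y|X}(X^{\mathsf T}\theta\mid X)XX^{\mathsf T}\}$. Absolute continuity and Fubini's theorem give
$$g(\theta)-g(\theta')=\int_0^1\mathrm H\{\theta'+s(\theta-\theta')\}(\theta-\theta')\,ds.$$
Thus (A1) holds for any $u>\bar f\,\mathbb E\|X\|^2$. Also $\mathbb E\|\zeta(\theta)\|^4\le16\mathbb E\|X\|^4$.

As in SNWH, two scores differ only when $Y$ falls between the two fitted values. Therefore
$$\mathbb E\|\zeta(\theta)-\zeta(\theta')\|^2\le\bar f\,\mathbb E\|X\|^3\,\|\theta-\theta'\|,$$
which completes (A2) with $q=1$. Theorem 3.2 and the iid central limit theorem prove (i).

For (ii), the required split exists because $\iota_j\le1$. Proposition A.4 gives, uniformly over $\mathcal Q_0$,
$$\sqrt n\,\tilde g(y^{\rm lo})=-\sqrt n\,\bar\zeta_n-z\sigma_\tau+o_p(1),\qquad \sqrt n\,\tilde g(y^{\rm up})=-\sqrt n\,\bar\zeta_n+z\sigma_\tau+o_p(1).$$
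The interval covers $\theta_\star$ exactly when $\tilde g(y^{\rm lo})\le0\le\tilde g(y^{\rm up})$. The variable $n(\bar\zeta_n+\tau)$ is $\mathrm{Bin}(n,\tau)$ for every density, so its normal approximation is uniform. □

*Proof of Remark 3.5.* Suppose $g$ is differentiable at the root, with derivative $\mathrm A$. For every $\eta>0$, the left side of (11) is at most $\eta\|x-\theta_\star\|+C_\eta\|x-\theta_\star\|^2$. The proof of Proposition A.3 then gives $\limsup_n\mathcal R(\Pi\bar x)\le C\eta^2$. Letting $\eta\downarrow0$ proves the first statement. The second is Proposition A.4 for the stopped first phase, combined with (7). □
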